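# Counterfactual Probabilities from Independent Responses: Closed-Form Bounds, Extremal Examples and Computational Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Bayesian network does not determine the probability of a counterfactual. Balke and Pearl bound this probability by optimizing over all functional models that fit the network. We show that, for finite networks without hidden confounding, one functional model controls all the others. Let $s$ be the joint probability of the observation and the counterfactual consequent when every variable responds independently to different settings of its parents. Suppose the antecedent has $n$ nondeterministic descendants, at most $d$ of them on any directed path. Then in every functional model this joint probability is at most $s^{1/2^d}$ and at most $\sqrt{3^n s}$. Moreover, the probability that the antecedent changes a given variable is at most $2^d$ times its value under independent responses. Examples show that the exponent $1/2^d$, the base $3$ and the factor $2^d$ are optimal. Unless P = NP, no polynomial-time procedure approximates the tight upper bound with a better exponent, base or factor, even on a fixed graph with growing domains. We apply the results to the determination of liability.

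## 1 INTRODUCTION

A counterfactual query has three parts: an observation about the actual world, an antecedent imposed by an external action, and a consequent whose probability is sought. To answer it we must know how one individual would respond to two different circumstances. Conditional probabilities describe only one circumstance at a time.

[Balke and Pearl, 1994] illustrate this with two guests at a party. Bob does as Ann does nine times in ten, both stay home, and we ask whether Bob would have come had Ann come. One mechanism gives the answer 90%, and another, with the same conditional probabilities, gives 100%. They therefore minimize and maximize the answer over all distributions of *response functions*. This is a polynomial program, and they caution that a local optimum yields a false bound.

The answer 90% also results if Bob tosses a separate coin for each thing Ann might do. Every network has such an *independent model*, and evaluating it requires no optimization. It has been proposed as a semantics for counterfactuals by [Galhotra and Halpern, 2024] and [Beckers, 2025]. How far can the discrepancy in the party example be pushed? That is, how far from the independent model can another functional model of the same network be?

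Consider a finite network without hidden confounding. Let $s$ be the joint probability of observation and consequent in the independent model, and let $U$ be its maximum over all functional models. If the antecedent has $n$ nondeterministic descendants, at most $d$ on any directed path, we prove that

$$s\;\le\;U\;\le\;\min\left\{s^{1/2^d},\ \sqrt{3^n s}\right\}.$$

Neither the domain sizes nor the smallest table entry appears. We then show that these bounds are optimal in two senses. The exponent and the base cannot be improved in the inequality itself. And, unless P = NP, no polynomial-time procedure that returns valid upper bounds can guarantee a better exponent or base, whatever features of the network it uses.

Tight bounds are known for a binary cause and effect [Tian and Pearl, 2000] and for chains of binary mediators [Dawid et al., 2024]. When every variable is observed, [Zhou and Sun, 2026] compute them by recursion on chains and by vertex enumeration on other graphs. General queries are handled by polynomial programming or sampling [Zhang et al., 2022, Duarte et al., 2024]. [Zaffalon et al., 2023] prove that exact bounding is NP-hard on polytrees with given structural equations, and they approximate the interval from inside. We know of no earlier published inequality that bounds the whole interval in terms of the independent model, nor of an exact threshold for approximating its endpoints.

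Section 2 fixes notation. Section 3 derives the bounds, and Section 4 constructs the extremal examples. Section 5 turns each example into a lower bound against all polynomial-time procedures. Section 6 applies the results to liability.

## 2 NOTATION

A *probabilistic specification* $N$ is a directed acyclic graph on finitely many finite-valued variables $X_i$, with a distribution $P(x_i|u)$ for every configuration $u$ of the parents of $X_i$. A *functional model* $M$ of $N$ consists of mutually independent random functions $r_i$ satisfying $P_M(r_i(u)=x_i)=P(x_i|u)$. These are the complete models of [Balke and Pearl, 1994]. In the *independent model* $I$, all the entries $r_i(u)$ are mutually independent.

The factual world is given by $x_i=r_i(\mathrm{pa}_i(x))$. The counterfactual world $x^*$ uses the same functions, except that the variables in a set $A$ are forced to $\hat a$. Hence

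$$P_M(x,x^*)=\prod_{X_i\in A}P(x_i|\mathrm{pa}_i(x))\,\mathbf 1[x_i^*=\hat a_i]\ \prod_{X_i\notin A}P_M\big(r_i(\mathrm{pa}_i(x))=x_i,\ r_i(\mathrm{pa}_i(x^*))=x_i^*\big).\tag{1}$$

The marginals $P(x)$ and $P(x^*)$ do not depend on $M$.

The observation $o$ may be any event in the factual world, and the consequent $c^*$ any event in the counterfactual world. The answer to the query is $P_M(o,c^*)/P(o)$. Only the numerator depends on $M$, and we write $U$ for its maximum. Upper bounds also give lower bounds, since $P_M(o,c^*)=P(o)-P_M(o,\neg c^*)$. Throughout,

$$s=P_I(o,c^*),\qquad t=P_I(\neg o,\neg c^*).$$

Call a variable *exposed* if it lies outside $A$, is a descendant of $A$, and has a table that is not deterministic. Let $n$ be the number of exposed variables. The *depth* $d$ is the largest number of exposed variables on a directed path.

Eq. (1) depends on $M$ only through the exposed variables. Indeed, a deterministic variable has only one possible response function. A non-descendant outside $A$ has the same parent values in both worlds, so only one entry of its response function is read.

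## 3 BOUNDS FROM THE INDEPENDENT MODEL

### 3.1 BOUNDS IN TERMS OF DEPTH

We pass from $I$ to an arbitrary model $M$ in $d$ steps. The *level* of an exposed variable is the largest number of exposed variables on a directed path ending at it. No variable is an ancestor of another on the same level.

Let $M_k$ be obtained from $M$ by giving independent entries to all response functions on levels above $k$. Put

$$s_k=P_{M_k}(o,c^*),\qquad t_k=P_{M_k}(\neg o,\neg c^*).$$

Then $(s_0,t_0)=(s,t)$ and $M_d=M$.

The models $M_{k-1}$ and $M_k$ differ only on level $k$. Condition on all response functions outside that level. This fixes the factual and counterfactual parent configurations $u_i,u_i^*$ of every variable on the level. Condition also on $r_i(u_i)$ for those variables on the level with $u_i=u_i^*$. Everything conditioned on has the same distribution in both models.

The factual world is now a function of the vector $V=(r_i(u_i))$, and the counterfactual world is a function of $V^*=(r_i(u_i^*))$. Here $i$ ranges over the variables on level $k$ with $u_i\ne u_i^*$. Each vector has the same distribution in both models. So the conditional probabilities $\alpha$ of $o$ and $\beta$ of $c^*$ are the same in both. In $M_{k-1}$ the two vectors are independent, which gives

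$$s_{k-1}=E[\alpha\beta],\qquad t_{k-1}=E[(1-\alpha)(1-\beta)].$$

In $M_k$ they may be dependent, but in any case

$$s_k\le E[\min(\alpha,\beta)]\le E\sqrt{\alpha\beta}\le\sqrt{s_{k-1}}.\tag{2}$$

Moreover, the conditional covariance of the indicators of $o$ and $c^*$ is at most $\sqrt{\alpha(1-\alpha)\beta(1-\beta)}$, and their complements have the same covariance. By the Cauchy–Schwarz inequality,

$$s_k-s_{k-1}=t_k-t_{k-1}\le\sqrt{s_{k-1}t_{k-1}}.\tag{3}$$

This recursion can be solved. Let $\Pi_k=\prod_{j=1}^k\big(s^{1/2^j}+t^{1/2^j}\big)$, with $\Pi_0=1$. Suppose that $s_k\le s^{1/2^k}\Pi_k$ and $t_k\le t^{1/2^k}\Pi_k$, as holds for $k=0$. Then Eq. (3) gives

$$s_{k+1}\le\big(s^{1/2^k}+(st)^{1/2^{k+1}}\big)\Pi_k=s^{1/2^{k+1}}\Pi_{k+1},$$

and likewise for $t_{k+1}$. Both inequalities therefore hold for all $k\le d$.

Eq. (3) also gives $s_k+t_k\le2(s_{k-1}+t_{k-1})$. Take a variable $Y$, a subset $F$ of its domain, and the events $o=\{Y\in F\}$ and $c^*=\{Y^*\notin F\}$. Then $s_k+t_k$ is the probability that $F$ contains exactly one of $Y$ and $Y^*$. Its average over all subsets $F$ is $\frac12P_{M_k}(Y\ne Y^*)$. Iterating this inequality and Eq. (2), we obtain the following.

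**Theorem 1.** *In every functional model $M$ of a specification of depth $d$,*

$$P_M(o,c^*)\le s^{1/2^d},\tag{4}$$

$$P_M(o,c^*)\le s^{1/2^d}\prod_{j=1}^d\big(s^{1/2^j}+t^{1/2^j}\big),\tag{5}$$

*and, for every variable $Y$,*

$$P_M(Y\ne Y^*)\le2^d\,P_I(Y\ne Y^*).\tag{6}$$

In the party example, given Ann's absence, we have $d=1$, $s=0.81$ and $t=0.01$. The right side of Eq. (5) is $0.9$. The mechanism that answers 100% thus meets it with equality.

It matters that $o$ and $c^*$ each concern a single world. If $Y$ has sole parent $A$ and is always uniform on a large domain, then, given $A\ne\hat a$, the event $Y=Y^*$ can be certain in $M$ and arbitrarily unlikely in $I$.

### 3.2 A BOUND IN TERMS OF SIZE

The preceding argument takes one square root per level. A single square root suffices if we allow a constant depending on $n$.

We need a weighted form of the fact that a matrix of low rank with nonzero diagonal cannot be sparse (see [Golovnev et al., 2018]). Let $D$ be a square matrix of rank at most $R$ with nonzero diagonal, and give its indices weights $w(\omega)\ge0$. Then

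$$\sum_{\omega,\omega':\,D(\omega,\omega')\ne0}w(\omega)w(\omega')\ \ge\ \frac1R\Big(\sum_\omega w(\omega)\Big)^2.\tag{7}$$

The proof is the random-ordering argument of Caro and Wei. Discard indices of weight zero, and give each remaining index an independent exponential clock of rate $w(\omega)$. Select $\omega$ if its clock rings first among all $\omega'$ with $D(\omega,\omega')\ne0$. This has probability $w(\omega)/\bar w(\omega)$, where $\bar w(\omega)$ is the total weight of those $\omega'$. Listed in order of ringing, the selected indices form a triangular submatrix with nonzero diagonal. There are therefore at most $R$ of them, and $\sum w/\bar w\le R$. Now Eq. (7) follows from $(\sum w)^2\le(\sum w/\bar w)(\sum w\bar w)$.

We return to the network. For a factual $x$ and a counterfactual $y^*$, each of positive probability, Eq. (1) gives

$$P_I(x,y^*)=P(x)P(y^*)\prod_{X_i\notin A}\kappa_i(x,y^*),$$

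where

$$\kappa_i(x,y^*)=\begin{cases}1&\text{if }\mathrm{pa}_i(x)\ne\mathrm{pa}_i(y^*),\\[2pt] \mathbf 1[x_i=y_i^*]\,/\,P(x_i|\mathrm{pa}_i(x))&\text{otherwise.}\end{cases}$$

For a deterministic variable, $\kappa_i=1$ in both cases.

Let $\Omega$ be the set of pairs $\omega=(x,x^*)$ that satisfy $o$ and $c^*$ and have mass $m(\omega)=P_M(x,x^*)>0$. The pairs with first component $x$ have total mass at most $P(x)$, and similarly for the second component. Writing $\omega'=(y,y^*)$, we obtain

$$s\ \ge\sum_{\omega,\omega'\in\Omega}m(\omega)m(\omega')\prod_{X_i\notin A}\kappa_i(x,y^*).\tag{8}$$

Say that $\omega$ *shares* a variable $X_i\notin A$ if $\mathrm{pa}_i(x)=\mathrm{pa}_i(x^*)$. In that case $x_i=x_i^*$. Every pair shares all the non-descendants outside $A$. Draw response functions $\tau_i$ from the independent model, and define random weights

$$w(\omega)=m(\omega)\prod_{X_i\text{ shared by }\omega}\frac{\mathbf 1[\tau_i(\mathrm{pa}_i(x))=x_i]}{P(x_i|\mathrm{pa}_i(x))}.$$

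Taking expectations one variable at a time gives

$$E[w(\omega)]=m(\omega),\qquad E[w(\omega)w(\omega')]=m(\omega)m(\omega')\prod_{X_i\text{ shared by both}}\kappa_i(x,y^*).\tag{9}$$

To handle the other variables we use a product of differences, a device from [Lovász et al., 1980]. For each exposed $X_i$, label its parent configurations by distinct real numbers $z_i(u)$, and set

$$D_i(\omega,\omega')=\begin{cases}1&\text{if both pairs share }X_i,\\ 0&\text{if exactly one does},\\ z_i(\mathrm{pa}_i(x))-z_i(\mathrm{pa}_i(y^*))&\text{if neither does.}\end{cases}$$

This matrix is block diagonal, with blocks of rank at most $1$ and $2$, and its diagonal entries are nonzero. The entrywise product $D$ of the $n$ matrices therefore has nonzero diagonal and rank at most $3^n$.

Suppose $D(\omega,\omega')\ne0$, and let $X_i\notin A$ be a variable not shared by both pairs. Either $X_i$ is deterministic, or it is exposed and $\mathrm{pa}_i(x)\ne\mathrm{pa}_i(y^*)$. In both cases $\kappa_i(x,y^*)=1$. So the corresponding term of Eq. (8) equals $E[w(\omega)w(\omega')]$. All other terms are nonnegative, and Eqs. (7) and (9) yield

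$$s\ \ge\ E\sum_{D(\omega,\omega')\ne0}w(\omega)w(\omega')\ \ge\ 3^{-n}E\Big(\sum_\omega w(\omega)\Big)^2\ \ge\ 3^{-n}\Big(\sum_\omega m(\omega)\Big)^2.$$

The last sum is $P_M(o,c^*)$.

**Theorem 2.** *In every functional model $M$ of a specification with $n$ exposed variables,*

$$P_M(o,c^*)\le\sqrt{3^n s}.\tag{10}$$

### 3.3 INCOMPLETE MODELS

Suppose the response functions of a set $\Gamma$ of variables are confounded, with a joint distribution $\mu$ known only to lie in a given polytope. Suppose the remaining response functions have given tables and are independent of one another and of those in $\Gamma$.

Conditioning on the response functions in $\Gamma$ makes those variables deterministic, so Theorems 1 and 2 apply. We may then average, because the right sides of Eqs. (4) and (10) are concave in $s$. Both bounds hold with $n$ and $d$ counting only the exposed variables outside $\Gamma$. The number $s$ is replaced by the value $s_\mu$ obtained from $\mu$ on $\Gamma$ and independent entries elsewhere.

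Since $s_\mu$ is linear in $\mu$, one linear program computes $\max_\mu s_\mu$. It gives a valid bound on the polynomial program, with no danger from local optima.

## 4 EXTREMAL EXAMPLES

In all three examples $A$ is a root, uniform on $\{+1,-1\}$, and the antecedent forces $A=-1$.

### 4.1 THE FACTOR

Take a chain $A\to V_1\to\cdots\to V_d$ in which each $V_l$ is uniform on $\{+1,-1\}$ for either value of its parent. Condition on $A=+1$.

- In the *constant model*, each response function is a random constant, and $V_d^*=V_d$.
- In the *reversing model*, each is $v\mapsto v$ or $v\mapsto-v$ with equal probability, and $V_d^*=-V_d$.
- In the independent model, a difference between the worlds survives each step with probability $\frac12$, and never returns once lost. Thus $V_d^*\ne V_d$ with probability $2^{-d}$.

The reversing model attains Eq. (6).

### 4.2 THE EXPONENT

Attach $m$ such chains to the same root, and let $S$ be the sum of their last variables. The depth is still $d$. We use opposite tails of $S$, the standard extremal sets for reverse hypercontractivity [Mossel et al., 2006]:

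$$o=\{A=+1,\ S\ge\xi\sqrt m\},\qquad c^*=\{S^*\le-\xi\sqrt m\}.$$

Let $\Psi$ be the upper tail of the standard normal distribution. In the reversing model $o$ implies $c^*$, so $U=P(o)\to\frac12\Psi(\xi)$ as $m\to\infty$.

In the independent model, given $A=+1$, the variable $(S-S^*)/2$ is a sum of $m$ independent, identically distributed terms of mean $0$ and variance $2^{-d}$. The two events together force it to be at least $\xi\sqrt m$. By the central limit theorem,

$$\limsup_{m\to\infty}s\le\tfrac12\Psi(2^{d/2}\xi).$$

As $\xi\to\infty$ we have $\log\Psi(\xi)\sim-\xi^2/2$. For any $\theta>2^{-d}$, the ratio $U/s^\theta$ can therefore be made arbitrarily large by choosing first $\xi$ and then $m$.

### 4.3 THE BASE

Let $\mathcal T$ be the set of words in $\{0,1,2\}^{3k}$ that use each letter $k$ times. Let $T$ be a child of $A$, uniform on $\mathcal T$ for either value of $A$. For $j=1,\dots,3k$ define the deterministic variable

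$$Z_j=\begin{cases}\mathbf 1[T_j=0]&\text{if }A=+1,\\ \mathbf 1[T_j=2]&\text{if }A=-1.\end{cases}$$

Let $V_j$ have sole parent $Z_j$. For either value of $Z_j$, it takes the values $0,+1,-1$ with probabilities $1-2\eta,\eta,\eta$, where $\eta=1/(4k)$. There are $n=3k+1$ exposed variables. Put

$$o=\{A=+1,\ V_j=|T_j-1|\text{ for all }j\},\qquad c^*=\{V_j^*=-|T_j^*-1|\text{ for all }j\}.$$

Let $M$ give $T$ a random constant response function, and let each $V_j$ respond with $r(1)=-r(0)$. Given $A=+1$, we have $Z_j\ne Z_j^*$ exactly when $T_j\ne1$. Hence $o$ implies $c^*$, and

$$U=P(o)=\tfrac12(1-2\eta)^k\eta^{2k}.$$

Now take the independent model, and suppose that $A=+1$ and $T\ne T^*$. The two words have the same sum of letters, so $T_j>T_j^*$ for some $j$. Then $T_j\ne0$ and $T_j^*\ne2$. It follows that $Z_j=Z_j^*=0$, and so $V_j=V_j^*$. But $o$ and $c^*$ permit this only if $T_j=T_j^*=1$, a contradiction.

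The two events therefore require $T=T^*$, and

$$s=\frac{(1-2\eta)^k\eta^{4k}}{2|\mathcal T|},\qquad \frac{U^2}{s}=\frac{|\mathcal T|}{2}(1-2\eta)^k\ \ge\ \frac{(3k)!}{4\,(k!)^3}.$$

By Stirling's formula, the last expression has order $3^n/n$. We collect the three examples.

**Theorem 3.** *For every $d\ge1$, Eq. (6) can hold with equality and with both sides positive. For every $d\ge1$ and $\theta>2^{-d}$, the ratio $U/s^\theta$ is unbounded over specifications of depth $d$. There is a constant $c>0$ such that, for every $n=3k+1\ge4$, some specification with $n$ exposed variables has $U^2\ge c\,3^ns/n>0$.*

The examples are not tied to unusual queries. Add a deterministic $Y$ that indicates $o$ when $A=+1$ and the failure of the consequent when $A=-1$. The query becomes the probability of necessity, $P(Y^*=0\mid A=+1,Y=1)$, and $n$ and $d$ are unchanged.

Nor do they rely on tables that ignore their parents. Move each row of each exposed table by at most $\epsilon$ in total variation, and pass each entry $r_i(u)$ through its own maximal coupling. This carries functional models to functional models, and $I$ to $I$. It changes the distribution in Eq. (1) by at most $2n\epsilon$, so every strict violation of a proposed stronger bound survives small perturbations.

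## 5 LIMITS OF COMPUTATION

Theorem 3 does not rule out a procedure that examines more of the network than the number $s$. To rule it out, we refine any specification so that a hard combinatorial problem decides whether its bounds stay as they are or collapse onto the independent model.

### 5.1 A COLORING GAME

We use two published results.

1. [Petrank, 1994]: For some $\delta>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic. Call the latter graphs *far*.
2. [Raz, 1998]: Suppose two noncommunicating players can win a one-round game with probability at most $1-\delta'$. Then they can win all of $\ell$ independent copies, played in parallel, with probability at most $\rho^\ell$. Here $\rho<1$ depends only on $\delta'>0$ and the sizes of the answer sets.

Given a graph $H$, order the endpoints of each edge. Draw a uniform edge $e$ and a uniform endpoint $v$ of it. The first player sees $e$ and gives its endpoints distinct colors. The second sees $v$ and gives it a color. They win if they agree on $v$.

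The second player's strategy is a coloring. If $H$ is far, they therefore win with probability at most $1-\delta/2$, and they win $\ell$ copies with probability at most $\rho^\ell$ for an absolute constant $\rho<1$.

Below, each parent configuration acts as a player. The arrangement of many players is a variant of the one in [Feige, 1998]. To make the distribution of their answers known in advance, we permute the colors at random, as in the zero-knowledge protocol of [Goldreich et al., 1991].

### 5.2 REFINING A SPECIFICATION

Fix a specification $N$ with rational tables, an antecedent, and integers $\ell$ and $q$. For each exposed variable $X$, form an index set $J$ with one *block* of $\ell$ indices for each parent configuration $u$. Replace the mechanism of $X$ by the following four variables, using fresh copies for each $X$.

- **$C$ is a new root.** It holds an independent draw $(e_j,v_j)$ of the game for each $j\in J$. It also holds an independent, uniformly random function $h:\{0,1,2\}^J\to\{1,\dots,q\}$.
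- **$Q$ is a deterministic child of $C$ and the old parents of $X$.** It records their configuration $u$, the edges $e_j$ in block $u$, and the vertices $v_j$ in all other blocks.
- **$W$ has sole parent $Q$.** Given $Q$, its components are independent. They are a uniform ordered pair of distinct colors for each $j\in J$, and a list $g_1,\dots,g_q$ of draws from $P(\cdot|u)$.
- **$X=g_{h(\lambda)}$ is a deterministic child of $C$, $Q$ and $W$.** Here $\lambda_j$ is the color that $W$ assigns to $v_j$. Inside block $u$, the $j$th pair colors the two endpoints of $e_j$. Outside it, the first member of the pair colors $v_j$.

Call the result $N_H$. Its graph does not depend on $H$, and its tables can be written down in time polynomial in the size of $H$. Its exposed variables are the $W$'s, so $n$ and $d$ are unchanged.

Every functional model of $N_H$ induces one of $N$. Define $r_X(u)$ to be the value of $X$ when the old parents take the configuration $u$. This is a function of $C$ and $r_W$, so these functions are independent for different $X$. For fixed $u$, the list $g$ is independent of $C$ and the colors. Hence $r_X(u)$ has distribution $P(\cdot|u)$, as required.

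*Suppose $H$ has a proper coloring $\chi$.* Let $M$ be any functional model of $N$. Draw independent uniform permutations $\pi_j$ of the colors, and independent copies $r^1,\dots,r^q$ of the response function of $X$ in $M$. Let $r_W$ answer each value of $Q$ as follows.

- An edge $(v,v')$ at index $j$ receives the pair $(\pi_j(\chi(v)),\pi_j(\chi(v')))$.
- A vertex $v$ at index $j$ receives the pair $(\pi_j(\chi(v)),\pi_j(\chi(v)+1))$, with addition modulo 3.
- The list is $r^1(u),\dots,r^q(u)$.

This fits the table of $W$. Moreover, $\lambda_j=\pi_j(\chi(v_j))$ for every $u$. The induced function is thus $r^{h(\lambda)}$, where the index does not depend on $u$ and is independent of the copies. So the induced model is $M$.

*Suppose $H$ is far.* Take any functional model of $N_H$ and two configurations $u\ne u'$. Let them produce the color strings $\lambda,\lambda'$ and the lists $g,g'$.

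Condition on $r_W$, which is independent of $C$, and on the draws outside block $u$. The answer for $u$ now depends only on the edges in that block, and the answer for $u'$ only on its vertices. These are strategies for the repeated game, and they win if $\lambda=\lambda'$. Therefore $P(\lambda=\lambda')\le\rho^\ell$.

Let $f$ be the fraction of entries of $g$ equal to $x$, and $f'$ the fraction of entries of $g'$ equal to $x'$. Condition on $r_W$ and all the draws $(e_j,v_j)$, leaving only $h$ random. If $\lambda\ne\lambda'$, then $h(\lambda)$ and $h(\lambda')$ are independent and uniform. The event $\{r_X(u)=x,\ r_X(u')=x'\}$ then has conditional probability $ff'$.

The fractions have means $P(x|u)$ and $P(x'|u')$. Each has variance at most $1/(4q)$, which also bounds the absolute value of their covariance. Consequently

$$\big|P(r_X(u)=x,\ r_X(u')=x')-P(x|u)P(x'|u')\big|\le\rho^\ell+\frac1{4q}.$$

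For the fixed specification $N$, Eq. (1) is a fixed polynomial in these pairwise probabilities. Taking $\ell$ and $q$ large enough gives the following.

**Theorem 4.** *Fix a specification $N$ with rational tables, an antecedent, and $\epsilon>0$. There is a polynomial-time map $H\mapsto N_H$ to specifications on one fixed graph, with the same $n$ and $d$ as $N$, that has the following properties.*

1. *If $H$ is 3-colorable, the attainable joint distributions of the original variables in the two worlds are exactly those attainable in $N$.*
2. *If $H$ is far, all of them lie within $\epsilon$ of $P_I$ in total variation.*

### 5.3 THE BEST POSSIBLE GUARANTEES

Call a procedure *valid* if its output $\hat U$ is never smaller than the tight upper bound $U$. On any fixed graph, $s$ can be computed in polynomial time by summing Eq. (1). Since $s\le U$, Theorems 1 and 2 give valid procedures with $\hat U\le U^{1/2^d}$ and $\hat U^2\le3^nU$, up to rounding of the roots. For the event $Y\ne Y^*$ they give $\hat U\le2^dU$.

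Suppose a valid polynomial-time procedure guaranteed $\hat U\le KU^\theta$ at depth $d$, with $\theta>2^{-d}$. By Section 4.2, there is a rational specification whose tight bound $U_0$ and independent value $s$ satisfy $U_0>K(s+\epsilon)^\theta$ for some $\epsilon>0$. Apply Theorem 4 to it. If $H$ is 3-colorable, validity forces $\hat U\ge U_0$. If $H$ is far, the guarantee forces $\hat U<U_0$. The procedure would thus solve an NP-hard problem. The examples of Sections 4.1 and 4.3 are used in the same way.

**Theorem 5.** *Unless P = NP, no valid polynomial-time procedure has any of the following guarantees, where $d\ge1$, $K$, $\theta$ and $\gamma$ are positive constants.*

1. *$\hat U\le KU^\theta$ at depth $d$, with $\theta>2^{-d}$.*
2. *$\hat U\le KU$ for the event $Y\ne Y^*$ at depth $d$, with $K<2^d$.*
3. *$\hat U^2\le K\gamma^nU$ for all $n$, with $\gamma<3$.*

*Each guarantee is impossible already on one fixed graph, which depends on the constants, with the domains and tables as input.*

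## 6 APPLICATION TO LIABILITY JUDGMENT

Let $A$ be a binary root recording the use of a product, and let $Y$ record an injury. We assume a complete model, with any covariates and mediators. Write $p_1=P(y_1|a_1)>0$ and $p_0=P(y_1|a_0)$. A plaintiff who used the product and was injured must show that the probability of necessity

$$\mathrm{PN}=P(y_0^*\mid\hat a_0,a_1,y_1)$$

exceeds $\frac12$.

Conditioning on $a_1$ amounts to replacing the table of $A$ by a point mass, so Eq. (5) applies. Its right side is at most $2^ds$ whenever $t\le s$. For the events $(y_1,y_0^*)$ we have $t-s=p_0-p_1$. For the events $(y_1,y_1^*)$ we have $t-s=1-p_0-p_1$. Therefore, in every functional model,

$$\mathrm{PN}_M\le2^d\,\mathrm{PN}_I\qquad\text{if }p_1\ge p_0,\tag{11}$$

$$1-\mathrm{PN}_M\le2^d\,(1-\mathrm{PN}_I)\qquad\text{if }p_0+p_1\ge1.\tag{12}$$

Consider a fictitious trial in which $p_0=p_1=\frac12$, so that these two rates alone allow any PN in $[0,1]$. An expert presents a network of depth 2, assumes independent responses, and reports $\mathrm{PN}_I=0.9$. The defense objects that no experiment can test this assumption. By Eq. (12), the objection does not affect the verdict: every functional model of the network gives at least $0.6$.

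When $p_0=p_1=\frac12$, a value $\mathrm{PN}_I>1-2^{-d-1}$ always decides for the plaintiff, and a value $\mathrm{PN}_I\le2^{-d-1}$ always decides for the defendant. Neither threshold can be relaxed. Code $a_1$ and $y_1$ as $+1$. Let a root covariate set $Y=V_d$ of Section 4.1 with probability $\pi$, and otherwise set $Y$ equal to a fair coin unaffected by $A$. The bounds on PN are then $[0,\pi]$, while $\mathrm{PN}_I=\pi2^{-d}$. Replacing $Y$ by $AY$ exchanges PN with $1-\mathrm{PN}$, which settles the other threshold.

Between the thresholds, the court may face an intractable question. Take two chains, and let the covariate choose $Y=V_d$ with probability $\pi$ and $Y=AV_d'$ otherwise. Again $p_0=p_1=\frac12$. Choosing the constant or the reversing model separately for each chain shows that the bounds are $[0,1]$, while

$$\mathrm{PN}_I=\pi2^{-d}+(1-\pi)(1-2^{-d}).$$

Fix any rational $\varphi\in[2^{-d},1-2^{-d}]$ and any small $\epsilon>0$. By Theorem 4, it is NP-hard, on a fixed graph of depth $d$ with $p_0=p_1=\frac12$, to tell whether the bounds are $[0,1]$ or both lie within $\epsilon$ of $\varphi$.

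This range of $\varphi$ is exact. By Eqs. (11) and (12), bounds of $[0,1]$ force $\mathrm{PN}_I$ into the range, and $\mathrm{PN}_I$ always lies between the bounds. For $\varphi$ outside the range and $\epsilon$ small enough, evaluating the independent model therefore decides the question.

## 7 CONCLUSION

For finite networks without hidden confounding, the model with independent responses bounds the joint probability of an observation and a consequent in every other functional model. The bounds are in closed form, do not depend on domain sizes, and cannot be falsified by a local optimum. Their exponent $1/2^d$, factor $2^d$ and base $3$ are optimal as inequalities and, unless P = NP, as guarantees of polynomial-time procedures.

These are worst-case statements. On a particular network the bounds may be loose, and they should be intersected with any others that are available. The hardness construction uses growing domains and deterministic auxiliary variables, and it does not cover queries in which every variable is observed. The best constant in Theorem 2 is determined only to within a factor of order $n$ under the square root. Queries involving three or more worlds remain open.
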